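\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Local Regret at Optimal Cost\\ for Every Degree of Non-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Singh and Zhang attain the optimal local regret $O(T/w^2)$, for smooth non-convex losses averaged over a window of length $w$, with $O(w^2)$ gradients per round. We determine how many gradients are needed at every degree of non-convexity. If the losses are $\beta$-smooth and $\rho$-weakly convex, and their window averages have Polyak--\L{}ojasiewicz condition number $\kappa$ (capped at $w$), the answer is $\Theta(\sqrt{w\kappa}+\kappa\sqrt{w\rho/\beta})$ per round. A single algorithm attains this rate under convex constraints and against adaptive adversaries, with no knowledge of $\rho$ or $\kappa$ and no logarithmic loss. The lower bound holds for all randomized algorithms.
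\end{abstract}

\section{Introduction}

A learner facing non-convex losses cannot efficiently compete with the best fixed decision, but it can try to stay nearly stationary for the average of the last $w$ losses. Hazan, Singh and Zhang \cite{HSZ} call the resulting measure \emph{local regret}. Their main theorem (Theorem 3.1 there) bounds it by $(\delta+2L)^2T/w^2$ for bounded, $L$-Lipschitz, $\beta$-smooth losses and a tolerance $\delta$. The order $T/w^2$ is optimal. Their algorithm takes $O(Tw)$ projected gradient steps, and so evaluates $O(w^2)$ individual gradients per round.

The regret $T/w^2$ is already unavoidable for linear losses. The \emph{cost} of attaining it, on the other hand, should depend on how non-convex the losses are, and a learner rarely knows this in advance. We measure non-convexity by two standard parameters: the weak convexity constant $\rho\le\beta$ of the losses, and the Polyak--\L{}ojasiewicz (P\L{}) constant $\lambda\ge0$ of their window averages. The values $\rho=\beta$ and $\lambda=0$ are always valid, so no assumption is added. Put
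\begin{equation}\label{eq:Q}
\kappa=\min\{w,\beta/\lambda\},\qquad Q=\sqrt{w\kappa}+\kappa\sqrt{w\rho/\beta}.
\end{equation}
We prove that $\Theta(Q)$ gradients per round are necessary and sufficient for optimal local regret. Some special cases follow.

\begin{center}
\begin{tabular}{ll}
\hline
Losses & Gradients per round\\
\hline
arbitrary & $\Theta(w^{3/2})$\\
$\rho$-weakly convex & $\Theta(w+w^{3/2}\sqrt{\rho/\beta})$\\
convex & $\Theta(w)$\\
non-convex, with P\L{} averages & $\Theta(\kappa\sqrt w)$\\
convex with P\L{} averages, or strongly convex & $\Theta(\sqrt{\kappa w})$\\
\hline
\end{tabular}
\end{center}

One algorithm attains every row. It needs the same information as the algorithm of \cite{HSZ}, has the same regret bound in expectation, and takes $O(T\kappa)$ projected steps in place of $O(Tw)$. On well-conditioned sequences, convex or not, it spends much less per round than one evaluation of the window gradient would cost. A small change lowers the regret bound to $(\delta+L)^2T/w^2$, whose leading constant is sharp.

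Section~\ref{sec:setting} fixes the model and states the lower bound, which is proved in the appendix. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:imp} derives the sharp constant, a guarantee that holds with certainty, and consequences for recurring losses and games.

\subsection{Related work}

For unconstrained problems, \cite{HSZ} observe that non-convex SVRG lowers their cost to $O(w^{5/3})$ per round. Hallak, Mertikopoulos and Cevher \cite{HMC} extend the framework to composite losses and noisy gradients. The arXiv version of their paper states a total of $O(w^2)$ steps. This agrees with \cite{HSZ} when $T=O(w)$, but Theorem~\ref{thm:lower} rules out a bound independent of $T$. Guan, Zhou and Liang study learners with a single oracle call per round, to the window average \cite{GZL23} or to the current loss \cite{GZL24}. Mavrothalassitis et al.\ \cite{MSDC} use infrequent full gradients to track the minimizers of strongly convex prefix sums, with a polynomial gap between their upper and lower bounds.

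Our algorithm uses the recursive gradient estimator of SARAH \cite{SARAH} and the normalized steps of SPIDER \cite{SPIDER}; see \cite{ZX} for a proximal version. The idea of paying for the variance with the decrease in the norm of the estimate comes from the convex analysis in \cite{SARAH}. Condat and Richt\'arik \cite{CR} carry this idea to weakly convex sums, in the work closest to our upper bound. For one fixed, unconstrained P\L{} sum of $w$ terms with condition number $\kappa\le w$, they obtain $\tilde O(w+\kappa\sqrt{w\rho/\beta})$ gradients, using a step size that depends on $\rho$. Adaptive batch and step sizes for offline variance reduction appear in \cite{Ji,Kavis}. We add an analysis that is amortized over a changing window, and a rule for ending epochs that finds the optimal rate for all $\rho$ and $\lambda$ at once.

Our lower bound uses gated chains in the manner of \cite{CDHS,ACDFSW}. It also spreads each hidden direction over many losses. Peng, Tang and Jia \cite{PTJ} use that idea to prove tight offline bounds for individually smooth sums, including P\L{} sums. The exponent $3/2$ in the first row of the table is the one suggested by \cite{SPIDER,PTJ}, when one offline problem is solved per window. That reasoning does not give the other rows. For example, it spreads the offline P\L{} cost over $w$ rounds, whereas we show that $\kappa\sqrt{w\rho/\beta}$ must be paid \emph{per round}. To do so we store many independent problems in the same losses and switch them on one at a time.

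\section{Setting}\label{sec:setting}

Let $\K\subseteq\R^d$ be closed and convex with non-empty interior. In round $t=1,\dots,T$ the learner plays $x_t\in\K$ and the adversary picks a loss $f_t:\K\to\R$. The adversary may see $x_t$ and all random choices made so far. A \emph{query} names a revealed loss and a point of $\K$, and returns the value and gradient there. We keep the regularity conditions of \cite{HSZ}.

\begin{assumption}\label{as:reg}
Each $f_t$ satisfies $|f_t|\le M$, is $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.
\end{assumption}

\subsection{Projected gradients and residuals}

Write $\Pi_\K$ for the projection onto $\K$, and $N_\K(x)$ for the normal cone at $x$. The \emph{projected gradient} and the \emph{residual} of $f$ at $x$ are
\[
\nabla_{\K,\eta}f(x)=\frac{x-\Pi_\K[x-\eta\nabla f(x)]}{\eta},\qquad
r(f,x)=\min_{\nu\in N_\K(x)}\norm{\nabla f(x)+\nu}.
\]
The residual vanishes at minimizers, and $r(f+h,x)\le r(f,x)+\norm{\nabla h(x)}$. We record some further standard facts.

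\begin{proposition}\label{prop:proj}
Let $x\in\K$.
\begin{enumerate}
\item[(a)] For $v\in\R^d$ and $\gamma>0$, let $x'=\Pi_\K[x-\gamma v]$ and $g=(x-x')/\gamma$. Then $g-v\in N_\K(x')$ and $\ang{v,g}\ge\norm g^2$. Moreover, $\norm g\le\norm{v+\nu}$ for every $\nu\in N_\K(x)$.
\item[(b)] $\norm{\nabla_{\K,\eta}f(x)}\le r(f,x)$. If $f$ is $\beta$-smooth and $x^+=\Pi_\K[x-\eta\nabla f(x)]$, then $r(f,x^+)\le(1+\eta\beta)\norm{\nabla_{\K,\eta}f(x)}$.
\item[(c)] $\ang{\nabla f(x),x-y}\le r(f,x)\norm{x-y}$ for every $y\in\K$.
\end{enumerate}
\end{proposition}
\begin{proof}
The inclusion in (a) is the optimality condition of the projection. It gives $\ang{g-v,x-x'}\le0$, which is the second claim. The third holds because $x=\Pi_\K[x+\gamma\nu]$ and $\Pi_\K$ is non-expansive. For (b), take $v=\nabla f(x)$ and $\gamma=\eta$, and use the normal vector $g-v$ at $x^+$. Part (c) holds because $\ang{\nu,x-y}\ge0$ for $\nu\in N_\K(x)$.
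\end{proof}

\subsection{Local regret and two measures of non-convexity}

Fix a window length $1\le w\le T$ and put $f_t=0$ for $t\le0$. The window at time $t$ holds $n_t=\min\{t,w\}$ losses, with sum $S_t=\sum_{i=t-n_t+1}^tf_i$. Let $F_{t,w}=S_t/w$.

\begin{definition}[Local regret \cite{HSZ}]
For $\eta>0$, let $\regret_w(T)=\sum_{t=1}^T\norm{\nabla_{\K,\eta}F_{t,w}(x_t)}^2$.
\end{definition}

\begin{definition}
Let $\rho,\lambda\in[0,\beta]$. A loss sequence is of \emph{class $(\rho,\lambda)$} if it satisfies Assumption~\ref{as:reg}, each $f_t+\frac\rho2\norm\cdot^2$ is convex, and each average $S_t/n_t$ has P\L{} constant $\lambda$, meaning that
\begin{equation}\label{eq:PL}
r(S_t,x)^2\ge2\lambda n_t\Big(S_t(x)-\inf_\K S_t\Big)\qquad\text{for all }x\in\K.
\end{equation}
\end{definition}

Every sequence obeying Assumption~\ref{as:reg} is of class $(\beta,0)$; we read $1/0$ as $\infty$. By Proposition~\ref{prop:proj}(c), inequality \eqref{eq:PL} holds when $S_t/n_t$ is $\lambda$-strongly convex. It does not require convexity, however.

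Weak convexity enters through the next inequality, a version on $\K$ of \cite[Lemma 2.1]{CR}.

\begin{proposition}\label{prop:coco}
Let $f$ be $\beta$-smooth on $\K$ with $f+\frac\rho2\norm\cdot^2$ convex, where $\rho\le\beta$. For $x,x'\in\K$ and $\Delta=\nabla f(x')-\nabla f(x)$,
\[
\norm\Delta^2\le\beta\ang{\Delta,x'-x}+2\beta\rho\norm{x'-x}^2.
\]
\end{proposition}
\begin{proof}
By continuity we may take $x,x'$ in the interior. By mollification we may take $f$ to be $C^2$ near the segment between them. Then $\Delta=H(x'-x)$, where the averaged Hessian $H$ is symmetric with spectrum in $[-\rho,\beta]$. Every $s$ in this interval satisfies $s^2\le\beta s+2\beta\rho$.
\end{proof}

\subsection{Why $Q$ queries per round are necessary}

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there are $c>0$ and $w_0$ with the following property. Let $M=L=\beta=1$, $\rho\in[0,1]$, $\lambda\in[0,\frac12]$, $w\ge w_0$, $T\ge2w$ and $0<\eta\le2$. There exist a convex body $\K$ and a distribution on loss sequences of class $(\rho,\lambda)$, drawn before play begins, such that every randomized algorithm with
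\[
\E[\regret_w(T)]\le CT/w^2
\]
makes at least $c\,TQ$ queries in expectation. If $\rho=0$, each of these losses is $\lambda$-strongly convex.
\end{theorem}

The proof is in Appendix~\ref{app}. To obtain general $M,L,\beta$, replace each loss $f$ by $\frac{L_1^2}{\beta}f(\beta x/L_1)$ with $L_1=\min\{L,\sqrt{M\beta}\}$. The theorem then applies to regret $CL^2T/w^2$ for $\lambda\le\beta/2$ and $\eta\le2/\beta$, with constants depending only on $C$ and $\beta M/L^2$.

\section{An algorithm that adapts to the non-convexity}\label{sec:alg}

Algorithm~\ref{alg} keeps a point $x$, an estimate $v$ of $\nabla S_t(x)$, and a normal vector $\nu\in N_\K(x)$. It takes short projected steps until $v+\nu$ is small. The run is divided into \emph{epochs}, each of which starts from an exact gradient. An epoch may span many rounds, and a round may contain many epochs.

An epoch has an allowance of $k$ steps, an allowance of $p$ rounds, and a fixed budget for the observed variance. Its batch size is about $w/k$, so that every epoch costs $O(w)$ queries. When an allowance runs out, it is quadrupled and the other is halved. When the estimate proves too noisy, both are halved.

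\begin{algorithm}[ht]
\caption{Time-smoothed descent with self-tuning epochs}\label{alg}
\begin{algorithmic}[1]
\STATE Input: window length $w$, smoothness $\beta$, tolerance $\delta$, set $\K$. Let $\eps=\delta/3$ and $\alpha=10^{-4}\eps$.
\STATE Pick $x\in\K$. Set $v=\nu=0$, $k=p=1$, and $\mathsf{steps}=\mathsf{plays}=\mathsf{var}=0$.
\STATE Define $\textsc{NewEpoch}(k',p')$: set $v:=\nabla S_t(x)$ and $(k,p):=(k',p')$, and zero the three counters.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t:=x$, receive $f_t$, and set $v:=v+\nabla f_t(x)-\nabla f_{t-w}(x)$.\label{l:round}
\LOOP
\IF{$\norm{v+\nu}>\eps$}
\STATE Let $\gamma:=\alpha/(\beta n_t\norm{v+\nu})$, \ $x':=\Pi_\K[x-\gamma v]$, \ $b:=\lceil w/\max\{k,1\}\rceil$.
\STATE Draw $i_1,\dots,i_b$ i.i.d.\ uniformly from the window. Let $\Delta_l:=n_t(\nabla f_{i_l}(x')-\nabla f_{i_l}(x))$.
\STATE Set $\nu:=(x-x')/\gamma-v$, and then $x:=x'$, \ $v:=v+\frac1b\sum_l\Delta_l$.
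\STATE Add $1$ to $\mathsf{steps}$ and $\frac1{b^2}\sum_l\norm{\Delta_l}^2$ to $\mathsf{var}$.
\STATE \textbf{if} $\mathsf{steps}\ge k$ \textbf{then} $\textsc{NewEpoch}(\min\{4k,w\},p/2)$ \hfill(the old epoch was \emph{long})
\STATE \textbf{else if} $\mathsf{var}\ge\alpha^2$ \textbf{then} $\textsc{NewEpoch}(k/2,p/2)$ \hfill(\emph{noisy})
\ELSIF{$\mathsf{plays}+1\le p$}
\STATE Add $1$ to $\mathsf{plays}$ and exit the loop. \hfill(an \emph{unchecked} exit)
\ELSIF{$\norm{\nabla S_t(x)+\nu}\le2\eps$}
\STATE $\textsc{NewEpoch}(k/2,4p)$ and exit the loop. \hfill(\emph{quiet}; a \emph{checked} exit)
\ELSE
\STATE $\textsc{NewEpoch}(k/2,p/2)$. \hfill(\emph{failed})
\ENDIF
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\delta\le L$, and suppose that the losses given to Algorithm~\ref{alg} are always of class $(\rho,\lambda)$. Define
\[
\hat\kappa=\frac L\delta+\frac\beta{\delta^2}\min\Big\{wM,\frac{L^2}\lambda\Big\}.
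\]
The algorithm terminates almost surely, and:
\begin{enumerate}
\item[(i)] For every $\eta>0$,
\[
\E[\regret_w(T)]\le\E\sum_{t=1}^Tr(F_{t,w},x_t)^2\le(\delta+2L)^2\frac T{w^2}.
\]
\item[(ii)] Up to absolute constants, the expected number of projected steps is $O(T\hat\kappa)$, and the expected number of queries is
\[
O\Big(T\Big[\hat\kappa+\sqrt{w\hat\kappa L/\delta}+\hat\kappa\sqrt{w\rho/\beta}\Big]\Big).
\]
\end{enumerate}
\end{theorem}

For $\delta=L$ we have $\hat\kappa\le(2+\beta M/L^2)\kappa$, and $\kappa\le\sqrt{w\kappa}$. With $\beta M/L^2$ fixed, the algorithm therefore uses $O(T\kappa)$ steps and $O(TQ)$ queries, which matches Theorem~\ref{thm:lower}.

In the proof we cut the run off at the end of its $N_0$-th epoch, if it gets that far. All quantities are then bounded, and sums over $t$ range over the rounds that were begun. Our estimates, including the one for the expected number of epochs, do not depend on $N_0$. Each epoch has at most $w$ steps, so termination and the theorem follow by monotone convergence.

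Let $\tau$ be the number of steps and $N$ the number of epochs. Let $k_j,p_j$ be the allowances of epoch $j$. Write $e=v-\nabla S_t(x)$, and let $E_j$ be the largest value of $\norm e$ in epoch $j$, including its value just before the closing reset. By Proposition~\ref{prop:proj}(a), we have $\nu\in N_\K(x)$ throughout.

\begin{proof}[Proof of (i)]
We start with two properties of the epochs.

\begin{lemma}\label{lem:epoch}
Conditionally on the history at the start of epoch $j$, we have $\E[E_j^2]\le9\alpha^2$. In addition,
\[
\sum_{j\le N}k_j\le2+8\tau,\qquad\sum_{j\le N}p_j\le2+8T.
\]
\end{lemma}
\begin{proof}
The error $e$ is zero when an epoch starts, and line~\ref{l:round} does not change it. In a step, the $\Delta_l$ are i.i.d.\ with conditional mean $\nabla S_t(x')-\nabla S_t(x)$. So $e$ is a martingale, and the conditional second moment of each increment is at most the expected increment of $\mathsf{var}$. By Proposition~\ref{prop:proj}(a), $\norm{x'-x}\le\alpha/(\beta n_t)$, and hence $\norm{\Delta_l}\le\alpha$. Thus $\mathsf{var}$ never exceeds $2\alpha^2$, and Doob's inequality gives $\E[E_j^2]\le8\alpha^2$.

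Next, $k_{j+1}\le k_j/2+4k_j\mathbf 1[j\text{ is long}]$, and a long epoch has at least $k_j$ steps. Summing gives $\sum_jk_j\le1+\frac12\sum_jk_j+4\tau$. The same argument applies to $p_j$, because a quiet epoch has more than $p_j$ exits, counting its checked one, and each round has one exit.
\end{proof}

At a checked exit, $r(S_t,x_{t+1})\le2\eps$. At an unchecked exit in epoch $j$, $r(S_t,x_{t+1})\le\eps+E_j$, and there are at most $p_j$ such exits. Since $p_j$ is known when the epoch starts, Lemma~\ref{lem:epoch} gives $\E\sum_jp_jE_j^2\le90\alpha^2T$. By Minkowski's inequality and $S_0=0$,
\begin{equation}\label{eq:track}
\Big(\E\sum_tr(S_{t-1},x_t)^2\Big)^{1/2}\le(2\eps+10\alpha)\sqrt T\le\delta\sqrt T.
\end{equation}
Now $r(S_t,x_t)\le r(S_{t-1},x_t)+2L$. A second use of Minkowski's inequality gives
\begin{equation}\label{eq:res}
\E\sum_tr(S_t,x_t)^2\le(\delta+2L)^2T.
\end{equation}
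Divide by $w^2$ and apply Proposition~\ref{prop:proj}(b).
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\varrho=\rho/\beta\le1$. We use two potentials. The norm of $z=v+\nu$ pays for the variance, and the value of $S_t$ pays for the steps.

\begin{lemma}\label{lem:step}
Consider a step from $(x,z)$ to $(x',z')$, with error $e$ before the step. Let
\[
g=\frac{x-x'}\gamma,\qquad\omega=\frac{\norm z^2-\norm g^2}{\norm z},\qquad\sigma^2=\frac1b\sum_l\norm{\Delta_l}^2.
\]
Then $\omega\ge0$, and
\begin{align}
\frac\omega2+\frac{\sigma^2}{2\alpha}&\le\norm z-\norm{z'}+2\varrho\alpha,\label{eq:pot1}\\
\eps-\frac\alpha2&\le\frac\beta\alpha\,n_t\big(S_t(x)-S_t(x')\big)+\omega+\norm e.\label{eq:pot2}
\end{align}
\end{lemma}
\begin{proof}
Proposition~\ref{prop:proj}(a) gives $\norm g\le\norm z$, so $\omega\ge0$. The vector $y=n_t(x'-x)=-\alpha g/(\beta\norm z)$ has norm at most $\alpha/\beta$. Let $\Delta=\frac1b\sum_l\Delta_l$, so that $z'=g+\Delta$ and $\norm\Delta^2\le\sigma^2$. Averaging Proposition~\ref{prop:coco} over the batch gives $\beta\ang{\Delta,y}\ge\sigma^2-2\varrho\alpha^2$. Therefore
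\[
\norm{z'}-\norm z\le\frac{\norm{z'}^2-\norm z^2}{2\norm z}
=-\frac\omega2-\frac\beta\alpha\ang{\Delta,y}+\frac{\norm\Delta^2}{2\norm z}
\le-\frac\omega2-\frac{\sigma^2}\alpha+2\varrho\alpha+\frac{\sigma^2}{2\norm z}.
\]
Since $\norm z>\eps>\alpha$, this proves \eqref{eq:pot1}. Next, $S_t$ is $n_t\beta$-smooth and $\ang{v,g}\ge\norm g^2$. Hence
\[
n_t\big(S_t(x)-S_t(x')\big)\ge-\ang{v-e,y}-\frac\beta2\norm y^2\ge\frac\alpha\beta\Big(\frac{\norm g^2}{\norm z}-\norm e-\frac\alpha2\Big).
\]
As $\norm g^2/\norm z=\norm z-\omega>\eps-\omega$, we obtain \eqref{eq:pot2}.
\end{proof}

Define the total descent $\D=\sum_tn_t(S_t(x_t)-S_t(x_{t+1}))$. If the last round was cut off, $x_{t+1}$ here denotes its final point.

\begin{lemma}\label{lem:descent}
Let $V=\sum_t\sup_\K|f_t-f_{t-w}|\le2MT$. Then $\D\le3wV$ and $\E[\D]\le(\delta+2L)^2T/(2\lambda)$.
\end{lemma}
\begin{proof}
Let $G_t=n_tS_t$, with $G_0=0$, and let $T'$ be the last round begun. Then
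\[
\D=\sum_{t\le T'}(G_t-G_{t-1})(x_t)-G_{T'}(x_{T'+1}).
\]
We have $|S_t|\le V$ and $G_t-G_{t-1}=n_t(f_t-f_{t-w})+\mathbf 1[t\le w]S_{t-1}$. The first bound follows. For the second, \eqref{eq:PL} bounds the $t$-th term in the definition of $\D$ by $r(S_t,x_t)^2/(2\lambda)$. Now apply \eqref{eq:res}.
\end{proof}

Write $\bar\tau=\E\tau$, $\bar N=\E N$, $H=LT/\alpha$, $Y=(2+8\bar\tau)/w$ and $A=\log_2(8wT)$. We derive two inequalities that link $\bar\tau$ and $\bar N$.

\emph{Counting steps.} The norm $\norm z$ starts at zero. Outside the steps, it grows by at most $2L$ per round, and by at most $E_j$ at the reset that closes epoch $j$. Summing \eqref{eq:pot1} over all steps gives
\begin{equation}\label{eq:Z}
\sum\Big(\frac\omega2+\frac{\sigma^2}{2\alpha}\Big)\le Z:=2LT+\sum_jE_j+2\varrho\alpha\tau,
\qquad\E Z\le\alpha(2H+3\bar N+2\varrho\bar\tau).
\end{equation}
The first step of epoch $j$ has $e=0$, and there are fewer than $k_j$ others. Summing \eqref{eq:pot2} therefore gives
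\[
(\eps-\alpha/2)\,\tau\le\frac\beta\alpha\D+2Z+\sum_jk_jE_j.
\]
By Lemma~\ref{lem:epoch}, the last sum has expectation at most $3\alpha(2+8\bar\tau)$. Since $\eps=10^4\alpha$, we conclude that
\begin{equation}\label{eq:tau}
9900\,\bar\tau\le\beta\,\E[\D]/\alpha^2+4H+6\bar N+6.
\end{equation}

\emph{Counting epochs.} Call a long epoch \emph{capped} if $k_j>w/4$, and consider $\log_2(kp)$. It rises by $1$ after a quiet epoch or an uncapped long one. It falls by at most $1$ after a capped epoch, and by $2$ after a noisy or failed one. It starts at $0$ and never exceeds $\log_2(4wT)$, because $k\le w$ and a quiet epoch has $p_j\le T$. Allowing for one unfinished epoch, we get
\begin{equation}\label{eq:count}
N\le A+2N_{\rm capped}+3N_{\rm failed}+3N_{\rm noisy}.
\end{equation}
Clearly $N_{\rm capped}\le4\tau/w$. A failed epoch has $E_j>\eps$, so Markov's inequality gives $\E N_{\rm failed}\le9\alpha^2\bar N/\eps^2\le\bar N/300$.

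A noisy epoch has $k_j>1$, and its steps satisfy $\sum\sigma^2\ge b\alpha^2\ge\alpha^2w/k_j$. By \eqref{eq:Z}, the sum of $w/k_j$ over noisy epochs is at most $2Z/\alpha$. By Lemma~\ref{lem:epoch}, the sum of the reciprocals $k_j/w$ is at most $(2+8\tau)/w$. Apply Cauchy--Schwarz, first to these sums and then to the expectation:
\[
\E N_{\rm noisy}\le\sqrt{Y\cdot2\,\E Z/\alpha}\le2\sqrt{Y(H+\varrho\bar\tau)}+\sqrt{6Y\bar N}.
\]
Insert these bounds into \eqref{eq:count} and use $3\sqrt{6Y\bar N}\le27Y+\bar N/2$. After rearranging,
\begin{equation}\label{eq:N}
\bar N\le3A+58Y+13\sqrt{Y(H+\varrho\bar\tau)}.
\end{equation}

\emph{Combining the two.} Since $Y\le2+8\bar\tau$ and $\varrho\le1$, inequality \eqref{eq:N} implies $\bar N\le3A+7H+129+523\bar\tau$. Substitute this into \eqref{eq:tau}. As $6\cdot523<9900$, Lemma~\ref{lem:descent} gives
\[
\bar\tau=O\big(\beta\,\E[\D]/\alpha^2+H+A\big)=O(T\hat\kappa).
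\]
An epoch makes at most $2b\lceil k\rceil\le8w$ queries in its steps, and at most $w$ at its end. Line~\ref{l:round} makes at most $2T$ in total. By \eqref{eq:N}, the expected number of queries is at most
\[
2T+9w\bar N=O\Big(wA+T\hat\kappa+T\sqrt{w\hat\kappa L/\delta}+T\hat\kappa\sqrt{w\varrho}\Big).
\]
Finally, $wA\le\sqrt{wT}\log_2(8T^2)=O(T\sqrt w)$, which the third term absorbs.
\end{proof}

\section{Implications for regret guarantees and repeated games}\label{sec:imp}

\subsection{The sharp constant}

The loss that is about to leave the window is known, so the learner can discard it one round early.

\begin{corollary}
For $w\ge2$, Algorithm~\ref{alg} run with window length $w-1$ satisfies $\E[\regret_w(T)]\le(\delta+L)^2T/w^2$. Its cost obeys Theorem~\ref{thm:main}(ii), with $\lambda$ measured on windows of length $w-1$. If $L^2\le M\beta$, an adversary on $\K=\R$ can force $\regret_w(T)\ge L^2T/w^2$ against any learner.
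\end{corollary}
\begin{proof}
We have $wF_{t,w}=(w-1)F_{t-1,w-1}+f_t$. Apply \eqref{eq:track} to the first summand and use Minkowski's inequality. For the converse, take $f_t(x)=\pm M\sin(L(x-x_t)/M)$, with the sign that makes $|S_t'(x_t)|\ge L$.
\end{proof}

\subsection{A guarantee in every round}

The regret bound of \cite{HSZ} holds deterministically and round by round. This costs us $O(w)$ more queries per round, which changes none of the first three rows of the table.

\begin{corollary}\label{cor:sure}
Remove the unchecked exit from Algorithm~\ref{alg}. Then $\norm{\nabla_{\K,\eta}F_{t,w}(x_t)}\le(\delta+2L)/w$ for all $t$ with probability one. Theorem~\ref{thm:main}(ii) holds with $O(Tw)$ additional queries.
\end{corollary}
\begin{proof}
Every exit now has $r(S_t,x_{t+1})\le\delta$, which gives the first claim and \eqref{eq:res}. There are at most $T$ quiet epochs. The quantity $\log_2k\le\log_2w$ rises by $2$ after an uncapped long epoch, does not fall after a capped one, and falls by $1$ otherwise. So \eqref{eq:count} holds with $A+2T$ in place of $A$. The rest of the proof is unchanged.
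\end{proof}

\subsection{Recurring losses and games}

Suppose that $\sum_{t\le T}\sup_\K|f_t-f_{t-w}|\le V$ always holds. By Lemma~\ref{lem:descent}, we may replace $M$ by $V/T$ in $\hat\kappa$, again without informing the algorithm. For instance, take $\delta=L$ and $V=O(TL^2/(\beta w))$, so that the losses nearly repeat with period $w$. Then $O(\sqrt w)$ queries per round suffice, with no convexity or P\L{} condition.

Our bounds allow adaptive adversaries, so they apply to each player of a repeated game. A joint action is an $\epsilon$-approximate \emph{smoothed local equilibrium} \cite{HSZ} if every player's window-averaged loss has projected gradient of norm at most $\epsilon$ there. Suppose that all players use Corollary~\ref{cor:sure} with $\delta=L$. Then every round $t\ge w$ is such an equilibrium, with $\epsilon=3L/w$. A player whose loss is $\rho$-weakly convex in her own action spends $O(w+w^{3/2}\sqrt{\rho/\beta})$ queries per round, whatever the payoffs of the others.

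\section{Concluding remarks}

We have determined the cost of optimal local regret as a function of the window length, the weak convexity and the P\L{} constant, and shown that not knowing the last two costs only a constant factor. The cost is measured in expectation and averaged over rounds. We have not optimized the absolute constants, and we do not claim that the dependence on $\beta M/L^2$ or $\delta/L$ is tight. The lower bound uses a constrained domain of dimension polynomial in $w$, so it does not address fixed dimension.

\begin{thebibliography}{99}
\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
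\bibitem{CR} L. Condat and P. Richt\'arik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{GZL23} Z. Guan, Y. Zhou and Y. Liang. Online nonconvex optimization with limited instantaneous oracle feedback. In \emph{COLT}, 2023.
\bibitem{GZL24} Z. Guan, Y. Zhou and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. In \emph{ICLR}, 2024.
\bibitem{HMC} N. Hallak, P. Mertikopoulos and V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. In \emph{ICML}, 2021. arXiv:2010.06250.
\bibitem{HSZ} E. Hazan, K. Singh and C. Zhang. Efficient regret minimization in non-convex games. In \emph{ICML}, 2017. arXiv:1708.00075.
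\bibitem{Ji} K. Ji, Z. Wang, B. Weng, Y. Zhou, W. Zhang and Y. Liang. History-gradient aided batch size adaptation for variance reduced algorithms. arXiv:1910.09670, 2019.
\bibitem{Kavis} A. Kavis, S. Skoulakis, K. Antonakopoulos, L. T. Dadi and V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. arXiv:2211.01851, 2022.
\bibitem{MSDC} I. Mavrothalassitis, S. Skoulakis, L. T. Dadi and V. Cevher. Efficient continual finite-sum minimization. In \emph{ICLR}, 2024. arXiv:2406.04731.
\bibitem{SARAH} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{ZX} J. Zhang and L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468, 2019.
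\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

The notation here is independent of Section~\ref{sec:alg}. Let $G=14\sqrt C$ and $B=200G$. Constants hidden in $\Omega(\cdot)$ depend only on $C$, and $w$ is large in terms of $C$.

The adversary stores $J$ chains of $m$ hidden directions in $\Theta(w)$ losses. It then uses linear losses to switch the chains on one at a time, each for $3\ell$ rounds. Learning one direction takes $\Omega(w)$ queries, so the cost per round is $\Omega(wm/\ell)$.

\subsection{The construction}

The parameters are positive integers $q,m,\ell$, reals $h,D,\sigma>0$ and $\mu\ge0$, and a switch $\theta\in\{0,1\}$. We choose them in Section~\ref{app:par} so that
\begin{equation}\label{eq:req}
4\le q\le\frac w4,\quad\theta q\le\rho w,\quad m\le\sqrt q,\quad\ell\le\frac w8,\quad\sqrt m\,h\le D\le\frac1{20},\quad\sigma\le\frac14,\quad\mu\le\frac34.
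\end{equation}
Put $g=\lfloor w/(2q)\rfloor$ and $J=\lfloor w/(8\ell)\rfloor$, so that $w/4\le qg\le w/2$. The set $\K$ consists of the points
\[
z=(Dy,hx^1,\dots,hx^m),\qquad y=(y_0,\dots,y_J)\ge0,\quad\sum_ay_a\le1,\qquad x^j\in\R^{qw},\quad\norm{x^j}\le1.
\]
It lies in the ball of radius $1/10$. Gradients of losses are taken with respect to $z$. We write $e_0,\dots,e_J$ for the coordinate vectors in $y$.

\emph{Schedule.} Split time into $\lfloor T/(2w)\rfloor$ blocks of $2w$ rounds; any remaining rounds are idle. A block begins with $w$ idle rounds. Next come $qg$ \emph{data rounds}, in $q$ consecutive groups of size $g$. Then come $J$ \emph{phases} of $3\ell$ rounds each, and the rest of the block is idle.

In phase $a\in\{1,\dots,J\}$ let $\pi_t=k_te_a$. Here $k_t$ runs through $1,\dots,\ell$, stays at $\ell$ for $\ell$ \emph{test rounds}, and then runs through $\ell,\dots,1$. For all other integers $t$, let $\pi_t=e_0$ and $k_t=1$.

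\emph{Hidden variables.} For each block, phase $a$, link $j\le m$ and group $b\le q$, draw independently:
\begin{itemize}
\item a \emph{holder} $I_{a,j,b}$, uniform among the rounds of group $b$;
\item a \emph{piece} $\xi_{a,j,b}\in\R^{qw}$, whose $b$-th set of $w$ coordinates consists of i.i.d.\ uniform signs $\pm w^{-1/2}$, and whose other coordinates are zero.
\end{itemize}
We suppress the block in the notation. The vector $u_{a,j}=q^{-1/2}\sum_b\xi_{a,j,b}$ has norm one. Define
\[
s_{a,0}=1,\qquad s_{a,j}=\ang{u_{a,j},x^j},\qquad\psi_{a,j}=y_a+s_{a,j-1}-\tfrac32,\qquad R(x)=11+\norm x^2.
\]
Note that $\psi_{a,j}>0$ requires both $y_a>\frac12$ and $s_{a,j-1}>\frac12$. At any point, at most one $a$ has $y_a>\frac12$.

\emph{Losses.} For a data round $t$ in group $b$, let
\[
\varphi_t=c_0h^2\sum_{a=1}^J\sum_{j=1}^m(\psi_{a,j})_+^2\Big[\mathbf 1[I_{a,j,b}=t]\big(R(x^j)-\ang{\xi_{a,j,b},x^j}-q^{-1/2}\big)-\frac\theta gR(x^j)\Big],
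\]
where $c_0$ is the absolute constant of Lemma~\ref{lem:reg} below. In all other rounds let $\varphi_t=0$. The loss in round $t$ is
\[
f_t(z)=\frac\mu2\norm z^2+\varphi_t(z)-\sigma D\big\langle\pi_t-\pi_{t-1}+\mathbf 1[t\equiv1\bmod w]\,e_0,\ y\big\rangle.
\]
Summing over a window gives
\[
S_t(z)=\frac{n_t\mu}2\norm z^2+\Phi_t(z)-\sigma D\ang{\pi_t-\pi_{t-w}+e_0,\ y},
\]
where $\Phi_t$ is the sum of the $\varphi_i$ over a possibly empty run of consecutive data rounds of one block. During phase $a$, we have $\pi_{t-w}=e_0$ and the window contains all data rounds of the block. The linear term is then $-\sigma Dk_ty_a$, and
\begin{equation}\label{eq:Phi}
\Phi_t=c_0h^2\sum_{a',j}(\psi_{a',j})_+^2\big[(1-\theta)qR(x^j)-\sqrt q\,(1+s_{a',j})\big].
\end{equation}

\begin{lemma}\label{lem:reg}
There is an absolute constant $0<c_0\le1/100$ for which \eqref{eq:req} implies the following.
\begin{enumerate}
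\item[(a)] Each $f_t$ satisfies Assumption~\ref{as:reg} with $M=L=\beta=1$ and is $\rho$-weakly convex. If $\theta=0$, it is $\mu$-strongly convex.
\item[(b)] Let $\Gamma=q$ if $\theta=0$, and $\Gamma=\sqrt q$ if $\theta=1$. Then $\Phi_t$ is $(\Gamma/100)$-smooth and $|\Phi_t|\le\Gamma mh^2/100$. The part of $\nabla\Phi_t$ in the coordinates $Dy$ has norm at most $\Gamma mh^2/(100D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any $\Gamma\ge0$ and any function $c_0h^2\sum_{a,j}(\psi_{a,j})_+^2P_{a,j}(x^j)$ in which each $P_{a,j}$ has the form
\[
P(x)=\alpha R(x)-\ang{\zeta,x}-\gamma,\qquad|\alpha|,\ \norm\zeta,\ |\gamma|\le\Gamma.
\]
The map $(\psi,x)\mapsto\psi_+^2P(x)$ is $C^1$. For $\psi\le\frac12$ and $\norm x\le1$, its value, its gradient and (off $\psi=0$) its Hessian are $O(\Gamma)$. Only one $a$ contributes at any point. Along a direction $\dot z=(D\dot y,h\dot x^1,\dots,h\dot x^m)$,
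\[
h^2\sum_j\big(\dot\psi_{a,j}^2+\norm{\dot x^j}^2\big)\le2mh^2\dot y_a^2+3h^2\sum_j\norm{\dot x^j}^2\le3\norm{\dot z}^2.
\]
So the function is $O(c_0\Gamma)$-smooth. Its value is $O(c_0\Gamma mh^2)$, and its gradient in $Dy$ is $O(c_0\Gamma mh^2/D)$. Fix $c_0$ so that the three bounds in (b) hold for all such functions.

In $\Phi_t$, the pieces of a link are orthonormal, so $\norm\zeta,|\gamma|\le\sqrt q$. If $\theta=0$, then $|\alpha|\le q$. If $\theta=1$, complete groups contribute nothing to $\alpha$. At most two groups are incomplete, so $|\alpha|\le2\le\sqrt q$. This proves (b).

A single $\varphi_t$ has the above form with $\Gamma=1$, and vanishes at the origin together with its gradient. Hence $f_t$ is $1$-smooth, $f_t(0)=0$, and $\norm{\nabla f_t}\le\frac1{10}+(1+\sqrt2)\sigma\le1$. Assumption~\ref{as:reg} follows.

For $P(x)=R(x)-\ang{\xi,x}-q^{-1/2}$ we have $\norm{\nabla P}^2\le9\le P$. For $\psi>0$, the second derivative of $\psi^2P(x)$ along $(\dot\psi,\dot x)$ is therefore
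\[
2P\dot\psi^2+4\psi\dot\psi\ang{\nabla P,\dot x}+2\psi^2\norm{\dot x}^2\ge0.
\]
Each $\psi_{a,j}$ is affine in $z$, so the holder terms of $\varphi_t$ are convex. The other terms have the above form with $\Gamma=\theta/g$. They are thus $\theta/(100g)$-smooth, and $\theta/(100g)\le\theta q/w\le\rho$.
\end{proof}

\subsection{The cost of one phase}

Fix phase $a$ of some block. A query \emph{concerns} this phase if it is made to a data round of the block at a point with $y_a>\frac12$. A query concerns at most one phase, and its answer does not depend on the hidden variables of any other phase. A point \emph{solves} the phase if $\ang{u_{a,m},x^m}>\norm{x^m}/2$. Let $N=\lfloor qg/1000\rfloor$.

\begin{lemma}\label{lem:info}
The following event has probability at most $1/3$: at most $mN$ queries concern the phase, and a point played in one of its test rounds solves it.
\end{lemma}
\begin{proof}
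Fix the learner's coins and the hidden variables of the other phases, and drop the index $a$. Define a modified run as follows. Divide the first $mN$ queries that concern the phase into $m$ \emph{stages} of $N$ queries. Answer those in stage $j$ after deleting the terms of links $j+1,\dots,m$. Stop the run if it attempts one more such query.

Let $\mathcal B_j$ be the event that $\ang{u_j,x^j}>\norm{x^j}/2$ at some query in stages $1,\dots,j$ of the modified run. For $j=m$, include the plays in the test rounds as well. Suppose that no $\mathcal B_j$ occurs. Then each query in stage $j$ has $s_j,\dots,s_m\le\frac12$, so the deleted terms and their gradients vanish. The true run then agrees with the modified one until the latter stops, and the event in the lemma does not occur.

To bound $\Pr[\mathcal B_j]$, fix the hidden variables of all other links. The answers before stage $j$ do not depend on link $j$. An answer in stage $j$ is determined by whether the queried round is a holder for link $j$ and, if so, by its piece. We may give this information to the learner. It determines all the points that appear in $\mathcal B_j$.

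Let $k=\lceil q/16\rceil$. We claim that stage $j$ discovers $k$ distinct holders with probability at most
\[
\binom Nkg^{-k}\le\Big(\frac{eN}{kg}\Big)^k\le20^{-k}.
\]
Indeed, fix the pieces, and specify the positions in the stage of the first $k$ discoveries. This determines all answers up to the last of them. It thus determines $k$ distinct rounds that must all be holders, which has probability at most $g^{-k}$. A union bound over the positions proves the claim.

If fewer than $k$ holders are discovered, the discovered part of $u_j$ has norm less than $1/4$. Given the information received, the other coordinates of $u_j$ are independent uniform signs $\pm(qw)^{-1/2}$. By Hoeffding's inequality, they contribute more than $\norm{x^j}/4$ at a given point with probability at most $e^{-qw/32}$. Since $m\le\sqrt q\le4k$,
\[
\sum_j\Pr[\mathcal B_j]\le4k\cdot20^{-k}+m(mN+\ell)e^{-w/32}\le\tfrac15+2w^2e^{-w/32}\le\tfrac13.\qedhere
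\]
\end{proof}

Call a play $z$ in round $t$ \emph{accurate} if $\norm{\nabla_{\K,\eta}F_{t,w}(z)}\le G/w$. By Proposition~\ref{prop:proj}(b), there is then a point $z^+\in\K$ with
\begin{equation}\label{eq:plus}
\norm{z-z^+}\le2G/w,\qquad r(S_t,z^+)\le3G.
\end{equation}

\begin{lemma}\label{lem:sum}
Suppose that every accurate play in a test round solves its phase. Then any learner with $\E[\regret_w(T)]\le CT/w^2$ makes $\Omega(Twm/\ell)$ queries in expectation.
\end{lemma}
\begin{proof}
There are $\mathcal P=J\lfloor T/(2w)\rfloor\ge T/(64\ell)$ phases. Suppose that the expected number of queries is at most $\mathcal PmN/3$. In expectation, at most $\mathcal P/3$ phases then receive more than $mN$ queries. By Lemma~\ref{lem:info}, at least $\mathcal P/3$ phases in expectation have no accurate play in their $\ell$ test rounds. The expected regret is thus at least $TG^2/(192w^2)>CT/w^2$, a contradiction. The claim follows because $N=\Omega(w)$.
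\end{proof}

\subsection{Choosing the parameters}\label{app:par}

Let $\Lambda_0,\Lambda_1\ge16$ be large constants depending only on $C$, and let $w\ge2\Lambda_0$. Set
\[
\Lambda=\max\{\tfrac32\lambda w,\Lambda_0\}\le\tfrac34w,\qquad q_*=\tfrac14\max\{\Lambda,\rho w\},\qquad\theta=\mathbf 1[\rho w>\Lambda],\qquad h=\frac B{c_0\sqrt q},
\]
where $q\le q_*$ is chosen below. Since $\kappa\le\Lambda_0w/\Lambda$, we have $Q\le4\Lambda_0w\sqrt{q_*}/\Lambda$. It therefore suffices to check four things: the conditions \eqref{eq:req}, the bound $m/\ell=\Omega(\sqrt{q_*}/\Lambda)$, the P\L{} inequality \eqref{eq:PL}, and the hypothesis of Lemma~\ref{lem:sum}.

\paragraph{Case 1: $\sqrt{q_*}\le\Lambda_1\Lambda$.} Take
\[
q=\lfloor\min\{q_*,\Lambda^2\}\rfloor,\quad m=1,\quad D=h,\quad\mu=\frac\Lambda w,\quad\ell=\lceil3h\Lambda\rceil,\quad\sigma=\frac{3h\Lambda}{4\ell}.
\]
Since $q\ge\lfloor\Lambda_0/4\rfloor$, a large $\Lambda_0$ ensures $h\le1/100$. Also $h\Lambda\ge1$, so $\ell\le4h\Lambda\le w/8$. Thus \eqref{eq:req} holds, and $m/\ell=\Omega(\sqrt q/\Lambda)=\Omega(\sqrt{q_*}/\Lambda)$.

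For either value of $\theta$, Lemma~\ref{lem:reg}(b) has $\Gamma\le\Lambda$. So $S_t$ is $0.99\Lambda$-strongly convex for $t>w$. For $t\le w$ we have $\Phi_t=0$, and $S_t/n_t$ is $\mu$-strongly convex. This gives \eqref{eq:PL}. If $\rho=0$, we are in this case with $\theta=0$, and Lemma~\ref{lem:reg}(a) gives the last sentence of the theorem.

In a test round of phase $a$, up to an additive constant,
\[
S_t(z)=\frac\Lambda2\norm{z-z_0}^2+\Phi_t(z),\qquad z_0=(\tfrac34he_a,0).
\]
Let $z^*=(hy^*,hx^*)$ be the minimizer. Strong convexity and Proposition~\ref{prop:proj}(c) give $\norm{z-z^*}\le r(S_t,z)/(0.99\Lambda)$ for all $z\in\K$. Since $\norm{\nabla\Phi_t(z_0)}\le\frac\Lambda{100}\cdot\frac34h$, we get $\norm{z_0-z^*}\le h/100$. Hence $\psi:=y_a^*-\frac12\in[0.24,0.26]$, and $x^*$ lies in the interior of its ball. Setting the derivative in $x^1$ to zero and using \eqref{eq:Phi}, we find
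\[
hx^*=\frac{\psi^2B}{\Lambda+2c_0\psi^2(1-\theta)q}\,u_{a,1},
\]
where the coefficient is at least $11G/\Lambda$. By \eqref{eq:plus}, an accurate play lies within $2G/w+3G/(0.99\Lambda)\le5G/\Lambda$ of $z^*$. Its component $x^1$ thus makes an angle of less than $30^\circ$ with $u_{a,1}$, and it solves the phase.

\paragraph{Case 2: $\sqrt{q_*}>\Lambda_1\Lambda$.} Here $\theta=1$. Take
\[
q=\lfloor q_*\rfloor,\quad\mu=0,\quad\sigma=\frac14,\quad\ell=\lceil22G\rceil,\quad D=\frac1{100\ell\Lambda},\quad m=\Big\lfloor\frac D{h^2\sqrt q}\Big\rfloor=\Big\lfloor\frac{c_0^2\sqrt q}{100\ell B^2\Lambda}\Big\rfloor.
\]
A large $\Lambda_1$ ensures $m\ge1$, and then $m/\ell=\Omega(\sqrt{q_*}/\Lambda)$. Also $mh\le c_0D/B\le D$, so \eqref{eq:req} holds. By Lemma~\ref{lem:reg}(b), $|\Phi_t|\le D/100$, and the gradient of $\Phi_t$ in $Dy$ has norm at most $1/100$. Consequently
\[
S_t(z)-\min S_t\le\frac{(\ell+2)D}4+\frac D{50}\le\ell D=\frac1{100\Lambda}.
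\]
Since $\lambda n_t\le\Lambda$, inequality \eqref{eq:PL} holds at every point where $r(S_t,z)\ge1/7$.

Let $a$ be the index of the current phase, with $a=0$ outside the phases. The linear term of $S_t$ at $y$ exceeds its value at $e_a$ by at least $k_tD(1-y_a)/4$. Moreover, $\norm{y-e_a}\le\sqrt2(1-y_a)$. Apply Proposition~\ref{prop:proj}(c), moving $y$ to $e_a$ and keeping the $x^j$ fixed. This gives
\begin{equation}\label{eq:ry}
r(S_t,z)\ge\frac{k_t}{4\sqrt2}-\frac1{100}\ge\frac{k_t}7\qquad\text{whenever }y\ne e_a.
\end{equation}
So all minimizers have $y=e_a$, and only such points remain to be checked. If $a=0$, then $S_t$ is constant on them, and \eqref{eq:PL} is trivial.

Now let $a\ge1$ and $y=e_a$, and drop the index $a$. By \eqref{eq:Phi}, up to an additive constant,
\[
S_t=-Bh\,U(s),\qquad U(s)=\sum_{j=1}^m(s_{j-1}-\tfrac12)_+^2(1+s_j).
\]
The partial derivatives $U_j=\partial U/\partial s_j$ satisfy $(s_{j-1}-\frac12)_+^2\le U_j\le\frac94$. Thus $S_t$ is minimized at $x^j=u_j$, and
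\[
S_t(z)-\min S_t\le\tfrac94Bh\sum_j(1-s_j).
\]
The gradient in the $j$-th ball is $-BU_ju_j$, and $\norm{x^j-u_j}^2\le2(1-s_j)$. The normal cone of $\K$ is a product, so we can apply Proposition~\ref{prop:proj}(c) in each ball, comparing $x^j$ with $u_j$. We obtain
\[
r(S_t,z)^2\ge\frac{B^2}2\sum_jU_j^2(1-s_j).
\]
If some $s_j\le\frac34$, the first such $j$ has $U_j\ge\frac1{16}$, and
\begin{equation}\label{eq:rx}
r(S_t,z)\ge B/\sqrt{2048}>4G>1/7.
\end{equation}
Otherwise every $U_j\ge\frac1{16}$. Using $B\ge200$ and $\Lambda h\le\Lambda D\le1/100$, we then have
\[
r(S_t,z)^2\ge\frac{B^2}{512}\sum_j(1-s_j)\ge2\Lambda\big(S_t(z)-\min S_t\big).
\]
This proves \eqref{eq:PL} in every round.

Finally, consider an accurate play $z$ in a test round, where $k_t/7=\ell/7>3G$. By \eqref{eq:plus}, \eqref{eq:ry} and \eqref{eq:rx}, the point $z^+$ has $y=e_a$ and $s_m>\frac34$. Since $wh\ge B$, the play itself has $s_m>\frac34-2G/(wh)>\frac12$, so it solves the phase.

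In both cases, Lemma~\ref{lem:sum} gives $\Omega(Tw\sqrt{q_*}/\Lambda)=\Omega(TQ)$ queries. \qed

\end{document}
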